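# Sharp limits of intrinsic filtering on compact Lie groups, with application to attitude estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic filters of Barrau and Bonnabel store one element of a Lie group and correct it through gain functions chosen off-line. This paper determines how weak a measurement they can use to resolve an ambiguity. The group is compact, connected and of dimension $d\ge3$, and the process noise is isotropic Brownian of small size $\epsilon$. The sensors are equivariant and tell the state from a fixed translate of it only through a log-likelihood ratio of size $\delta$ per sample. We prove that the asymptotic mean square error is bounded away from zero for every fixed gain when $\delta\le\epsilon^d$, and for every sequence of gains when $\delta\le\exp(-C\epsilon^{-2d/(d+2)})$. On each such group we give an observable model with Gaussian measurement noise in which both bounds are sharp up to constants. In that model the optimal filter keeps a mean square error $O(\epsilon^2)$ down to $\delta=\exp(-c\epsilon^{-2})$. For attitude estimation the three scales are $\epsilon^3$, $\exp(-\Theta(\epsilon^{-6/5}))$ and $\exp(-\Theta(\epsilon^{-2}))$.

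## 1 Introduction

The optimal filter of a non-linear system propagates a whole probability distribution, whereas an on-board filter usually propagates a few numbers. For a time-invariant linear Gaussian system satisfying the usual detectability and stabilizability conditions, this economy costs nothing in the long run. A filter that stores only its estimate and uses the limiting Kalman gain has the same asymptotic error as the conditional mean [1].

Barrau and Bonnabel [2] carried this structure over to Lie groups. Their intrinsic filters multiply the predicted state by an arbitrary function of an invariant innovation. The error is then a Markov chain whose law does not depend on the trajectory, so the gains can be optimized off-line. They give conditions under which a fixed gain leads to a stationary error law, and propose to learn the gain by minimizing the dispersion of that law. Their invariant extended and ensemble Kalman filters (IEKF and IEnKF) are members of the class with time-varying gains. They leave optimality aside, and two questions remain. How much can be lost by holding the gain fixed? How much can be lost by staying in the class?

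Work on invariant observers has mainly established convergence, either almost global [3, 4] or local for the IEKF [5]. Cramér–Rao bounds [6] do not take the structure of the filter into account, so they cannot separate one class of filters from another. We know of no earlier lower bound specific to the class of [2].

The closest results concern hypothesis testing with finite memory, surveyed in [7]. Hellman and Cover [8] showed that a time-invariant rule with $N$ states, fed with likelihood ratios in $[e^{-\delta},e^{\delta}]$, errs with probability at least $1/(1+e^{\delta(N-1)})$. Cover [9] showed that a time-varying rule with four states can have vanishing error. Time-varying rules with a finite horizon are studied as the coin problem [10–13]. The idea that noise reduces an analog state to a finite memory appears in [14]. These results do not apply directly here. The state is continuous, Gaussian likelihood ratios are unbounded, and the number of usable states depends on how long they must survive the noise.

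Section 2 sets up the model. Section 3 gives the lower bound for fixed gains, and Section 4 the lower bound for arbitrary sequences of gains. Both hold for all equivariant sensors and all measurable gain functions. Section 5 matches them on a Gaussian model and applies the results to attitude estimation. In that model the critical strength $\delta$ of the measurement resolving the ambiguity is as follows.

| Filters | Dimension $d\ge3$ | $SO(3)$ |
|---|---|---|
| intrinsic, fixed gain | $\Theta(\epsilon^d)$ | $\Theta(\epsilon^3)$ |
| intrinsic, arbitrary gains | $\exp(-\Theta(\epsilon^{-2d/(d+2)}))$ | $\exp(-\Theta(\epsilon^{-6/5}))$ |
| unrestricted | $\exp(-\Theta(\epsilon^{-2}))$ | $\exp(-\Theta(\epsilon^{-2}))$ |

Each of the two restrictions can therefore turn a mean square error of order $\epsilon^2$ into one of order $1$. The longer proofs are in the Appendix.

## 2 Problem setting

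### 2.1 Considered model

Let $G$ be a compact connected matrix Lie group of dimension $d\ge3$, with a bi-invariant Riemannian distance. Write $I$ for the identity and $|g|=\operatorname{dist}(g,I)$. We use the discrete-time model of [2]:

$$\chi_{n+1}=\Upsilon W_n\chi_n\Omega_n,\qquad Y_n=h(\chi_n,V_n).\tag{1}$$

The inputs $\Upsilon,\Omega_n\in G$ are known and deterministic. The variables $\chi_0,W_n,V_n$ are independent, and the $V_n$ are identically distributed. Let $\nu_g$ be the law of $h(g,V_n)$.

**Assumption 1 (equivariance).** The group acts measurably on the output space, and $h(\chi g,V_n)$ has the same law as $g^{-1}h(\chi,V_n)$.

**Assumption 2 (isotropic process noise).** Each $W_n$ has the law of Brownian motion on $G$ at time $\epsilon^2$, started at $I$, where $0<\epsilon\le\epsilon_0$.

Both assumptions hold throughout. The positive constants $c,C,\epsilon_0$ may change from line to line. They depend only on $G$ and its metric, except in statements about the model of Section 2.4, where they may also depend on the representations and vectors chosen. They never depend on $\epsilon$, $\delta$ or the gains.

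### 2.2 The class of intrinsic filters

Given measurable functions $K_n$ from the output space to $G$, the intrinsic filter is

$$\hat\chi'_{n+1}=\Upsilon\hat\chi_n\Omega_n,\qquad \hat\chi_{n+1}=K_{n+1}(y_{n+1})\hat\chi'_{n+1},\qquad y_{n+1}=\hat\chi'_{n+1}Y_{n+1}.$$

The error $\eta_n=\chi_n\hat\chi_n^{-1}$ satisfies

$$\eta'_{n+1}=\Upsilon W_n\eta_n\Upsilon^{-1},\qquad \eta_{n+1}=\eta'_{n+1}K_{n+1}(y_{n+1})^{-1},\tag{2}$$

and the innovation $y_{n+1}$ has conditional law $\nu_{\eta'_{n+1}}$. We denote the law of $\eta_n$ by $\mu_n$.

Define $\mathcal R_{\rm fix}\ge\mathcal R_{\rm int}\ge\mathcal R_{\rm opt}$ as the infima of $\limsup_n\mathbb E|\eta_n|^2$ over, respectively, fixed gains $K_n\equiv K$, all sequences of gains, and all estimators based on $Y_1,\dots,Y_n$. Every bound below holds for every law of $\chi_0$ and every initial estimate.

### 2.3 Weakly observed ambiguities

**Definition 1.** An element $z\ne I$ is a *$\delta$-ambiguity* if it commutes with $\Upsilon$, the laws $\nu_z$ and $\nu_I$ are equivalent, and $\ell=\log(d\nu_z/d\nu_I)$ satisfies

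$$\int e^{|\ell|/\delta}\,d\nu_I\le2.$$

The sensors may be arbitrarily accurate in every other respect. The following lemma turns an ambiguity into a perturbation of the error chain. It adapts the symmetry argument of [2, Theorem 4].

**Lemma 1.** *Let $z$ be a $\delta$-ambiguity. The process $\zeta_n=z^{-1}\eta_n$ obeys (2), with the same gains and the same law of process noise, except that its innovation at the predicted value $g$ has law $e^{\ell(gy)}\nu_g(dy)$. Under $\nu_g$, the variable $gy$ has law $\nu_I$.*

*Proof.* We have $z^{-1}\eta'_{n+1}=\Upsilon(z^{-1}W_nz)\zeta_n\Upsilon^{-1}$, and $z^{-1}W_nz$ has the law of $W_n$. The correction acts on the right, so it commutes with multiplication by $z^{-1}$ on the left. When $z^{-1}\eta'_{n+1}=g$, the innovation has law $\nu_{zg}$. By Assumption 1, $\nu_{zg}$ and $\nu_g$ are the images of $\nu_z$ and $\nu_I$ under $g^{-1}$. ∎

### 2.4 A Gaussian example

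Take $\Upsilon=I$, an element $z$ of order two, and $\Gamma=\{I,z\}$. Let $\mathcal H,\mathcal H'$ be finite-dimensional orthogonal representations of $G$ with the following properties:

- a vector $b\in\mathcal H$ has stabilizer $\Gamma$;
- a unit vector $b_*\in\mathcal H$ is fixed by $G$;
- a unit vector $b'\in\mathcal H'$ satisfies $zb'=-b'$.

Such data exist for every $G$. A maximal torus contains an element of order two, which has the eigenvalue $-1$ in any faithful representation. Every closed subgroup of a compact Lie group is the stabilizer of a vector in some finite-dimensional orthogonal representation [15], and a trivial summand can be added to it.

For $0<\delta\le1$ and independent standard Gaussian vectors $V_n,V'_n$, consider

$$Y_n=\big(\chi_n^{-1}(b+\epsilon V_n),\ \chi_n^{-1}(\delta b'+V'_n)\big).\tag{3}$$

These are vector measurements of the kind used in [2], and one noise-free measurement determines the state. If $y'$ denotes the second component, then $\ell=-2\delta\langle y',b'\rangle$. Since $\mathbb E\,e^{(1+|\mathcal N|)/4}<2$ for a standard normal $\mathcal N$, the element $z$ is an $8\delta$-ambiguity.

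## 3 Fixed gains filters

The density of $W_n$ is bounded below. With any fixed gain, the chain (2) therefore satisfies Doeblin's condition, and $\mu_n$ converges in total variation to a unique stationary law $\mu_\infty$.

Theorem 4 of [2] states that the stationary law is invariant under an exact symmetry of the output. The next result shows how much of this invariance survives when the symmetry is slightly broken.

**Theorem 1.** *Let $z$ be a $\delta$-ambiguity with $\delta\le c$. For every fixed gain and every Borel set $A\subset G$,*

$$\mu_\infty(zA)\ \ge\ e^{-C\delta\epsilon^{-d}}\,\mu_\infty(A)^{1+C\delta}.$$

**Corollary 1.** *Under the same hypotheses, $\mathcal R_{\rm fix}\ge\frac{|z|^2}{16}e^{-C\delta\epsilon^{-d}}$.*

*Proof.* Let $A=\{|g|<|z|/2\}$, which is disjoint from $zA$. We may assume $C\delta\le1$. Then either $\mu_\infty(A)\le1/2$ or $\mu_\infty(zA)\ge\frac14e^{-C\delta\epsilon^{-d}}$. ∎

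The bound has the form of the Hellman–Cover bound with $\epsilon^{-d}$ states. For Gaussian observations, however, a noiseless finite memory can reach arbitrarily small error by waiting for very rare and very informative samples. Theorem 1 shows that the process noise defeats this strategy too.

The proof, in Appendix B, represents $\mu_\infty$ by $O(\epsilon^{-d})$ independent excursions of the chain conditioned to form a tree. The main point is that the conditioning event has probability at least $e^{-C\epsilon^{-d}}$, whatever the gain.

## 4 Time-varying gains filters

### 4.1 A bound for the whole class

**Theorem 2.** *Let $z$ be a $\delta$-ambiguity with $\delta\le1$. For every sequence of gains,*

$$\limsup_{n\to\infty}\ \sup_A|\mu_n(zA)-\mu_n(A)|\ \le\ \delta\exp\big(C\epsilon^{-2d/(d+2)}\big).$$

This covers the IEKF and the IEnKF of [2], and any other gains computed off-line.

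To pass to the mean square error, note that $f(g)=\min(|g|,|z|)^2$ takes values in $[0,|z|^2]$ and satisfies $f(g)+f(z^{-1}g)\ge|z|^2/2$. Hence

$$\mathbb E|\eta_n|^2\ge|z|^2\Big(\frac14-\frac12\sup_A|\mu_n(zA)-\mu_n(A)|\Big).\tag{4}$$

The proof of Theorem 2, in Appendix C, uses the fact that the process noise occasionally erases everything about the error except the cell of a partition that contains it. Coarser erasures are rarer. The following lemma controls what the filter can learn from one scale to the next. For positive matrices of equal size, put $\Delta(P,P')=\max_{i,j}|\log(P_{ij}/P'_{ij})|$.

**Lemma 2.** *Let $P_t,P'_t$, $1\le t\le n$, be stochastic matrices of compatible sizes, with at most $w$ rows and columns. Suppose all entries are at least $e^{-L}$, where $L\ge1$, and $\Delta(P_t,P'_t)\le\beta$ for all $t$. Then for every $\theta\in(0,1]$,*

$$\Delta(P_1\cdots P_n,\ P'_1\cdots P'_n)\le20L\,(16/\theta^2)^{w+2}\,n^\theta\,\beta.$$

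**Remark 1.** The known bounds for the coin problem give an amplification factor $O(\log n)^{w-2}$; see [11] and [12, Theorem 1.5]. For $\log n\ge w$, the choice $\theta=w/\log n$ replaces the base $\log n$ by a constant times $((\log n)/w)^2$. This is weaker for fixed $w$, but stronger when $\log n$ is a large constant multiple of $w$. It is what removes logarithmic factors from the exponent in Theorem 2.

### 4.2 Comparison with unrestricted filters

Only the coarsest erasure affects a filter with unlimited memory. The next bound is also proved in Appendix C.

**Proposition 1.** *Let $z$ be a $\delta$-ambiguity. The error law of any estimator satisfies*

$$\limsup_{n\to\infty}\ \sup_A|\mu_n(zA)-\mu_n(A)|\le\delta\exp(C\epsilon^{-2}).$$

## 5 Sharpness of the bounds

### 5.1 Matching filters

**Theorem 3.** *Consider the Gaussian model (3), with $0<\delta\le1$ and $\epsilon\le\epsilon_0$.*

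*(i) For fixed gains,*

$$c\big(\epsilon^2+e^{-C\delta\epsilon^{-d}}\big)\le\mathcal R_{\rm fix}\le C\big(\epsilon^2+e^{-c\delta\epsilon^{-d}}\big).$$

*(ii) If $\delta\ge\exp(-c\epsilon^{-2d/(d+2)})$, then $\mathcal R_{\rm int}\le C\epsilon^2$, and periodic gains achieve this bound. If $\delta\le\exp(-C\epsilon^{-2d/(d+2)})$, then $\mathcal R_{\rm int}\ge|z|^2/5$.*

*(iii) If $\delta\ge\exp(-c\epsilon^{-2})$, then $c\epsilon^2\le\mathcal R_{\rm opt}\le C\epsilon^2$. If $\delta\le\exp(-C\epsilon^{-2})$, then $\mathcal R_{\rm opt}\ge|z|^2/5$.*

The filters in (i) and (ii), built in Appendix D, use their own error as a memory. They offset the estimate on purpose and read the offset back from the next innovation. They do so rarely enough that the mean square error at any given time is barely affected.

Informally, the exponent in (ii) arises as follows. A set of $w$ well-separated offsets survives the noise for about $\exp(w^{-2/d}\epsilon^{-2})$ steps. With a clock, a bias $\delta$ can be detected using $w\asymp\log(1/\delta)$ states during $e^{O(w)}$ steps. The two durations balance at $w\asymp\epsilon^{-2d/(d+2)}$.

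### 5.2 Application to attitude estimation

Let $G=SO(3)$, with $|R|$ the rotation angle, and let $R_{n+1}=W_nR_n\Omega_n$. The body measures the vertical $e_3$ accurately. It also measures the north–south axis accurately but without its sign, as an idealized polarization compass would. A very noisy magnetometer gives the direction of north:

$$Y_n=\big(R_n^T(e_3+\epsilon V^1_n),\ \ R_n^T(e_1e_1^T+\epsilon V^2_n)R_n,\ \ R_n^T(\delta e_1+V^3_n)\big).$$

The vectors $V^1_n,V^3_n$ and the matrix $V^2_n$ have independent standard Gaussian entries. This is (3) with $z=\operatorname{diag}(-1,-1,1)$, $b=(e_3,e_1e_1^T)$, $b_*=(0,I/\sqrt3)$ and $b'=e_1$.

**Corollary 2.** *In this model, the following hold as $\epsilon\to0$.*

*(a) If $\delta=\epsilon^4$, every fixed gain gives a stationary error of at least $90^\circ$ with probability at least $1/2-o(1)$. Some periodic gains give an asymptotic mean square error $O(\epsilon^2)$.*

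*(b) If $\delta=\exp(-\epsilon^{-3/2})$, every sequence of gains gives an error of at least $90^\circ$ with probability at least $1/2-o(1)$ at all large times. The optimal asymptotic mean square error is $O(\epsilon^2)$.*

*Proof.* The set $A$ of rotations by less than $90^\circ$ is disjoint from $zA$. Apply Theorems 1 and 2 to $A$, and Theorem 3 for the upper bounds. ∎

## 6 Conclusion

On a compact group, fixed gains, time-varying gains and optimal filtering have different limits, even with Gaussian measurement noise. For a weakly observed ambiguity we have located all three, up to the constants shown in the table of Section 1. Below the second threshold no off-line tuning helps, and the filter must carry more state than its estimate. Appendix D shows that, in the model (3), one additional real number and a clock reach the third threshold.

The lower bounds do not cover filters whose gains are adapted on-line, and they do not imply any inefficiency on problems without such an ambiguity. The matching gains are discontinuous and have long transients, so their role is to establish sharpness. The best constants remain open, as do the thresholds when the noise of the accurate sensor is much larger than $\epsilon$.

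## Appendix A. Two standard facts

Let $\operatorname{vol}$ be the Haar probability measure, and $q_t(x,y)$ the Brownian transition density with respect to it. A bi-invariant metric has non-negative Ricci curvature, so the Li–Yau estimates [16] give, for $0<t\le1$,

$$c\,t^{-d/2}e^{-C\operatorname{dist}(x,y)^2/t}\le q_t(x,y)\le C\,t^{-d/2}e^{-c\operatorname{dist}(x,y)^2/t}.\tag{5}$$

For every real $w\ge1$, there is a Borel partition of $G$ into cells of volume at least $1/w$ and diameter at most $Cw^{-1/d}$. To obtain one, take a maximal family of disjoint open balls of volume $1/w$, and the Voronoi cells of their centres. We call this a *$w$-partition*. It has at most $w$ cells.

## Appendix B. Proof of Theorem 1

We combine the splitting technique [17] with the Markov chain tree theorem, which Leighton and Rivest applied to finite-memory estimation [18]. That theorem says the following. For an irreducible stochastic matrix, let $\lambda_i$ be the sum, over spanning trees directed towards $i$, of the product of the transition probabilities along the edges. Then $(\lambda_i)$ is an invariant vector.

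**Step 1: excursions.** Let $C_1,\dots,C_N$ be an $\epsilon^{-d}$-partition. By (5),

$$a(x,j):=\operatorname{vol}(C_j)\inf_{y\in C_j}q_{\epsilon^2}(x,y)\ \ge\ c\,e^{-C\operatorname{dist}(x,C_j)^2/\epsilon^2}.\tag{6}$$

In particular $\sum_ja(x,j)\ge p$ for a constant $p>0$.

Given $\eta_n=x$, generate $W_n\eta_n$ as follows. With probability $a(x,j)$, declare a *regeneration in $j$* and draw it uniformly from $C_j$. Otherwise draw it from the normalized remainder of $q_{\epsilon^2}(x,\cdot)$.

An excursion from $i$ starts with a regeneration in $i$ and ends at the next regeneration. We record:

- the cell $F(i)$ of that next regeneration;
- the number $\tau_i\ge1$ of corrections made;
- the number $N_i(A)$ of corrected errors lying in $A$;
- the sum $\Lambda_i$ of $\ell(\eta'y)$ over these corrections.

Under $\mathbb P$, run one excursion from each $i$, independently, and put $\Lambda=\sum_i\Lambda_i$. Excursions are almost surely finite for both $\eta$ and $\zeta$. By Lemma 1, the same construction for $\zeta$ has law $e^\Lambda\,\mathbb P$.

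**Step 2: the stationary laws.** The matrix $P(i,j)=\mathbb P(F(i)=j)$ is positive. Let $\rho_i$ be the law of the first corrected error of an excursion from $i$, and let $R$ be the sub-Markov kernel of a step without regeneration. The kernel of $\eta$ is $R+\sum_ja(\cdot,j)\rho_j$. If $\lambda P=\lambda$, substitution shows that the finite measure

$$\sum_i\lambda_i\rho_i\sum_{t\ge0}R^t=\sum_i\lambda_i\,\mathbb E N_i(\cdot)$$

is invariant.

Let $\mathcal T_i$ be the event that every $j$ reaches $i$ by iterating $F$. By the tree theorem we may take $\lambda_i=\mathbb P(\mathcal T_i)$. The event $\mathcal T_i$ is independent of the excursion from $i$. The same reasoning applies to $\zeta$, whose stationary law is $A\mapsto\mu_\infty(zA)$. With $\Phi_A=\sum_i1_{\mathcal T_i}N_i(A)$, we obtain

$$\mu_\infty(A)=\frac{\mathbb E\,\Phi_A}{\mathbb E\,\Phi_G},\qquad \mu_\infty(zA)=\frac{\mathbb E[\Phi_Ae^\Lambda]}{\mathbb E[\Phi_Ge^\Lambda]}.\tag{7}$$

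**Step 3: trees are not too rare.** Consider spanning forests on $\{1,\dots,N\}$ with edges directed towards the roots. Weight each forest by the product of $P$ over its edges, and let $Z_k$ be the total weight of those with $k$ trees. Then $Z_N=1$ and $\mathbb E\,\Phi_G\ge Z_1$.

Fix $2\le k\le N$. For each cell of a $(k/2)$-partition, choose an index $j$ such that $C_j$ meets it. This gives a set $J_k$ of at most $k/2$ indices. Applying (6) just after the first correction gives

$$P(i,J_k)\ge c\exp(-Ck^{-2/d}\epsilon^{-2})\qquad\text{for every }i.$$

In a forest with $k$ trees, at least $k/2$ trees avoid $J_k$. Adding an edge from the root of such a tree to a vertex of $J_k$ gives a forest with $k-1$ trees. Each forest with $k-1$ trees arises at most $N-k+1$ times, since that is its number of edges. Therefore

$$(N-k+1)Z_{k-1}\ge ck\exp(-Ck^{-2/d}\epsilon^{-2})\,Z_k.$$

Now $\prod_{k=2}^Nk/(N-k+1)=N$. Since $d\ge3$ and $N\le\epsilon^{-d}$, we also have $\sum_{k\le N}k^{-2/d}\le3\epsilon^{2-d}$. Multiplying over $k$ gives

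$$\mathbb E\,\Phi_G\ge e^{-C\epsilon^{-d}}.\tag{8}$$

**Step 4: change of measure.** Choose a constant $\gamma\in(0,1)$ with $(2e)^\gamma(1-p)<1$. At each correction, the conditional mean of $\exp(\gamma+\gamma|\ell|/\delta)$ is at most $(2e)^\gamma$. The excursion then continues with conditional probability at most $1-p$. Hence

$$\mathbb E\,e^{\gamma\tau_i+\gamma|\Lambda_i|/\delta}\le\sum_{t\ge1}(2e)^{\gamma t}(1-p)^{t-1}\le C.$$

Put $s=\delta/\gamma$, which we may assume is at most $1$. Let $\mathbb Q$ have density $\Phi_G/\mathbb E\,\Phi_G$ with respect to $\mathbb P$. We have $\Phi_G\le\sum_i\tau_i\le\gamma^{-1}e^{\gamma\sum_i\tau_i}$. Independence and (8) then give

$$\mathbb E_{\mathbb Q}\,e^{|\Lambda|/s}\le M:=e^{C\epsilon^{-d}}.$$

Let $\varphi=\Phi_A/\Phi_G\in[0,1]$. Jensen's inequality gives $\mathbb E_{\mathbb Q}e^\Lambda\le M^s$. Hölder's inequality, applied to

$$\varphi\le(\varphi e^\Lambda)^{1/(1+s)}(e^{-\Lambda/s})^{s/(1+s)},$$

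gives $(\mathbb E_{\mathbb Q}\varphi)^{1+s}\le M^s\,\mathbb E_{\mathbb Q}[\varphi e^\Lambda]$. By (7), $\mu_\infty(zA)\ge M^{-2s}\mu_\infty(A)^{1+s}$. ∎

## Appendix C. Proofs of the results of Section 4

### C.1 A bound for branching programs

A *program* of width $w$ and length $n$ consists of an initial state $X_0\in\{1,\dots,w\}$, maps $T_t^+,T_t^-$ of this set into itself, and a function $f$ from it to $[0,1]$. Given independent fair signs $\xi_t$, it sets $X_t=T_t^{\xi_t}X_{t-1}$ and outputs $F=f(X_n)$. Put

$$D(F)=\sum_{t=1}^n\mathbb E[\xi_tF].$$

Let $S(w,n)$ be the supremum of $|D(F)|$ over such programs. It is non-decreasing in both arguments. Write $f_t(x)$ for the expected output from state $x$ at time $t$.

**Lemma 3.** *(a) For $0<\theta\le1$, we have $S(w,n)\le(16/\theta^2)^wn^\theta$.*

*(b) If $\mu=\mathbb EF>0$, then $|D(F)|\le4\mu\log_2(2/\mu)\,S(w+2,n)$.*

The reordering of edges and the use of collisions below come from Brody and Verbin [10], and the use of residue classes from Steinberger [11]. The additional step is to group the times by their distance from the last collision.

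*Proof of (a).* Let $B=16/\theta^2$. We use induction on $w$, starting from $S(1,n)=0$.

Order the states at each time $t$ totally, so that $f_t$ is non-decreasing. Exchange $T_t^+x$ and $T_t^-x$ wherever $T_t^+x<T_t^-x$. This changes no transition probability, hence neither $f_t$ nor the law of $X_t$. Since

$$\mathbb E[\xi_tF]=\tfrac12\mathbb E\big[f_t(T_t^+X_{t-1})-f_t(T_t^-X_{t-1})\big],$$

the new value of $D(F)$ is at least the old value of $|D(F)|$.

If $T_t^+$ and $T_t^-$ are now both bijective, summing the ranks of their values shows that they are equal. Such a step contributes nothing and can be absorbed into the next step or into $f$. We may thus assume that every step has a non-injective map.

Call $t\ge1$ a *collision* if $T_t^{\xi_t}$ is not injective. These events are independent and have probability at least $1/2$. Count time $0$ as a collision too. For $r\ge0$ and a residue $a$ modulo $r+2$, let $\mathcal I_{r,a}$ be the set of $t\equiv a$ whose last preceding collision is at $t-r-1$. These sets partition $\{1,\dots,n\}$, and $\mathbb E|\mathcal I_{r,a}|\le n2^{-r}$.

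Fix $r$ and $a$, and condition on the signs whose index is not congruent to $a$. They determine $\mathcal I_{r,a}=\{t_1<\dots<t_k\}$. Condition also on the other signs outside this set. The signs $\xi_{t_j}$ remain fair and independent.

At time $t_j-r-1$ the state lies in a known set of at most $w-1$ elements. Exactly one free sign is read between two consecutive such times. For each value of $\xi_{t_k}$, the output is therefore computed by a program of width $w-1$ and length $k-1$. Bounding the term $t_k$ by $1$, we see that for $k\ge1$ the conditional mean of $\sum_j\xi_{t_j}F$ is at most

$$1+S(w-1,k-1)\le2B^{w-1}k^\theta.$$

By Jensen's inequality, and since $1-2^{-\theta}\ge\theta/2$,

$$D(F)\le2B^{w-1}n^\theta\sum_{r\ge0}(r+2)2^{-r\theta}\le\frac{4B^{w-1}n^\theta}{(1-2^{-\theta})^2}\le B^wn^\theta.$$

*Proof of (b).* The martingale $M_t=f_t(X_t)$ satisfies $0\le M_t\le2M_{t-1}$. Let $\tau_j$ be the first time at which $M_t\ge2^j\mu$, with $\tau_j=\infty$ if there is none. Then $\tau_0=0$ and $\mathbb P(\tau_j<\infty)\le2^{-j}$. Also $\tau_j=\infty$ for $j>\log_2(1/\mu)$. We have

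$$D(F)=\sum_j\mathbb E\sum_{\tau_j<t\le\tau_{j+1}\wedge n}\xi_tM_t.$$

Condition on the signs up to $\tau_j<\infty$, and take an independent uniform $U\in[0,1]$. Run the program from time $\tau_j$. At time $\tau_{j+1}$, move to one of two new absorbing states, with output $1\{U\le M_{\tau_{j+1}}/(2^{j+2}\mu)\}$. The ratio here is at most $1$. If $\tau_{j+1}=\infty$, output $M_n/(2^{j+2}\mu)$.

For each $U$ this is a program of width $w+2$. Its output, averaged over $U$, is $M_{\tau_{j+1}\wedge n}/(2^{j+2}\mu)$. For $t>\tau_j$, the variables $\xi_tM_{\tau_{j+1}\wedge n}$ and $\xi_tM_t1_{t\le\tau_{j+1}}$ have the same conditional mean. The $j$-th term above is thus at most $2^{-j}\cdot2^{j+2}\mu\,S(w+2,n)$ in absolute value. There are at most $\log_2(2/\mu)$ non-zero terms. ∎

### C.2 Proof of Lemma 2

The entries of both products lie in $[e^{-L},1]$, so we may assume $0<\beta\le1$. Put $P_t^s=(1-s)P_t+sP'_t$ for $s\in[0,1]$. Entrywise, $|P'_t-P_t|\le(e^\beta-1)P_t^s\le2\beta P_t^s$. Hence the two matrices

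$$P_t^s\pm(P'_t-P_t)/(2\beta)$$

are stochastic.

Let $\mu(s)\ge e^{-L}$ be the $(x,y)$ entry of $P_1^s\cdots P_n^s$. Build a random program by drawing the values of $T_t^\pm$ independently from the rows of these two matrices. Start it at $x$ and let $f=1_{\{y\}}$. Averaging over the program gives $\mathbb EF=\mu(s)$ and $\mu'(s)=2\beta\,\mathbb E\,D(F)$.

The function $u\mapsto u\log_2(2/u)$ is concave, so Lemma 3(b) gives

$$|\mu'(s)|/\mu(s)\le8\beta\log_2(2e^L)\,S(w+2,n)\le20L\beta\,S(w+2,n).$$

Integrate over $s$ and apply Lemma 3(a). ∎

### C.3 Proof of Theorem 2

Put $m=\epsilon^{-2d/(d+2)}$, so that $m^{-2/d}\epsilon^{-2}=m$. Let $\bar k=\lceil\log_2m\rceil$ and $w_k=2^{\bar k-k}$ for $0\le k\le\bar k$. Fix a $w_k$-partition for each $k$. The last one has a single cell.

**Step 1: splitting the noise.** Write each noise step as two half-steps,

$$\eta_t\to x_t\to v_t=W_t\eta_t,$$

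each with kernel $q=q_{\epsilon^2/2}$. By (5) we can choose $L=C\epsilon^{-2}\ge2$ such that $w_0e^{-L}\le q\le e^L$.

Let $u_k(x,\cdot)$ be the uniform density on the cell of the $k$-th partition that contains $x$. It is at most $w_k\le2\epsilon^{-d}$. Moreover $w_k^{-2/d}\epsilon^{-2}\le2^km$. By (5), for a large constant $C_1$,

$$p_ku_k\le2^{-k-2}q,\qquad\text{where } p_k=\exp(-C_12^km).$$

Thus $q=\sum_kp_ku_k+(1-\sum_kp_k)u_{-1}$ for some Markov kernel $u_{-1}$.

Generate the second half-step with the kernel $u_{\kappa_t}$, where the labels $\kappa_t\in\{-1,0,\dots,\bar k\}$ are i.i.d. with these weights and independent of the state. Use the same labels for $\eta$ and for the chain $\zeta$ of Lemma 1.

**Step 2: one correction.** Fix $v_t$, and let $\varphi:G\to[e^{-L},e^L]$ be measurable. By Lemma 1,

$$\frac{\mathbb E[\varphi(\zeta_{t+1})\mid v_t]}{\mathbb E[\varphi(\eta_{t+1})\mid v_t]}=\mathbb E_{\mathbb Q}\,e^\ell,$$

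where $\mathbb Q$ is the law of the innovation of $\eta$, reweighted by $\varphi(\eta_{t+1})$. The reweighting density is at most $e^{2L}$, so $\mathbb E_{\mathbb Q}e^{|\ell|/\delta}\le2e^{2L}$. Jensen's inequality gives

$$|\log\mathbb E_{\mathbb Q}\,e^\ell|\le\delta\log\mathbb E_{\mathbb Q}\,e^{|\ell|/\delta}\le3L\delta.\tag{9}$$

Taking $\varphi=q(\cdot,x)$ shows that the densities of $x_{t+1}$ given $v_t$ in the two chains agree within a factor $e^{3L\delta}$.

Now fix $n$ and $A$. At time $n$, in place of $x_n$, draw a bit that equals $1$ with probability $(1+1_A(\eta_n))/3$, and do likewise for $\zeta$. The bound (9) applies to both values of this bit.

**Step 3: passing through the scales.** Condition on $\kappa_0,\dots,\kappa_{n-1}$. Except with probability $(1-p_{\bar k})^n$, there is a last time $\sigma<n$ with label $\bar k$. We work on this event.

The *$k$-times* are $n$ and the times $t\in[\sigma,n)$ with $\kappa_t\ge k$. Let $n_k$ be the largest gap between consecutive $k$-times. At a $k$-time $t<n$, record the cell of the $\kappa_t$-th partition that contains $x_t$. At time $n$, record the bit.

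Since $v_t$ is uniform on the recorded cell, the records form a Markov chain. Its transition probabilities are at least $e^{-L}$. For $k<\bar k$, it has at most $w_k$ states at each time.

Let $\beta_k$ be the largest value of $\Delta$ between corresponding transition matrices of these chains for $\eta$ and $\zeta$. Step 2 gives $\beta_0\le3L\delta n_0$. A matrix at level $k+1$ is a product of at most $n_{k+1}$ matrices at level $k$. Lemma 2 with $\theta=4^{-k}$ therefore gives

$$\beta_{k+1}\le20L\cdot16^{(k+1)(w_k+2)}\,n_{k+1}^{4^{-k}}\,\beta_k.$$

We have $\sum_{k<\bar k}(k+1)(w_k+2)\le Cm$. Since $L\le Cm^2$, we also have $(20L)^{\bar k+1}\le e^{Cm}$. With $\Xi=\max(1,\max_kp_kn_k)$,

$$n_0\prod_{k<\bar k}n_{k+1}^{4^{-k}}\le\Xi^3\exp\Big(C_1m\Big(1+\sum_{k\ge0}2^{k+1}4^{-k}\Big)\Big)=\Xi^3e^{5C_1m}.$$

Consequently $\beta_{\bar k}\le\delta e^{Cm}\Xi^3$.

The only $\bar k$-times are $\sigma$ and $n$, and there is a single state at $\sigma$. The conditional probabilities of $\{\eta_n\in A\}$ and $\{\zeta_n\in A\}$ thus differ by at most $3\beta_{\bar k}$.

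**Step 4: averaging over the labels.** Suppose that a gap between $k$-times ends at $n-j$ and is longer than $u/p_k$. Then none of the last $j$ labels equals $\bar k$, and more than $u/p_k-1$ labels just before them differ from $k$. This has probability at most $(1-p_{\bar k})^je^{1-u}$. Summing over $j$ and $k$ gives

$$\mathbb P(\sigma\text{ exists},\ \Xi>u)\le(\bar k+1)e^{1-u}/p_{\bar k}\qquad(u\ge1).$$

Since $\log(1/p_{\bar k})\le2C_1m^2$, it follows that $\mathbb E[\Xi^3;\sigma\text{ exists}]\le Cm^6$. Hence

$$|\mu_n(zA)-\mu_n(A)|\le\delta e^{Cm}+(1-p_{\bar k})^n,$$

uniformly in $A$ and in the gains. ∎

### C.4 Proof of Proposition 1

By (5), the law of $W_t$ is a mixture of Haar measure, with weight $p=e^{-C/\epsilon^2}$, and a conjugation-invariant remainder. Condition on the choices of component, and let $\sigma<n$ be the last time at which Haar measure was chosen.

Replacing $\chi_t$ by $z\chi_t$ for all $t>\sigma$ preserves the law of the path. Indeed, it replaces $W_\sigma$ by $zW_\sigma$ and the later noises by their conjugates. Moreover,

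$$\sup_B|\nu_{zg}(B)-\nu_g(B)|=\int(1-e^\ell)_+\,d\nu_I\le\int|\ell|\,d\nu_I\le\delta.$$

The observations of the two paths can therefore be coupled to agree except with probability $(n-\sigma)\delta$. When they agree, the estimates agree and the two errors are $\eta_n$ and $z\eta_n$. Averaging over $\sigma$ gives the bound $\delta/p+(1-p)^n$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Lower bounds

We first show that $\mathcal R_{\rm opt}\ge c\epsilon^2$ for all $\delta\le1$. Condition on $\chi_{n-1}$ and the earlier observations. By (5), the law of $W_{n-1}$ dominates $c$ times the uniform law on the ball of radius $\epsilon$.

As $W_{n-1}$ ranges over this ball, the Gaussian laws of $Y_n$ have a common covariance, and their whitened means stay within distance $C$ of each other. They therefore dominate a common measure of mass $c$. Thus, with probability at least $c$, the state is uniform on a ball of radius $\epsilon$ independently of $Y_n$. This forces $\mathbb E|\eta_n|^2\ge c\epsilon^2$.

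The other lower bounds follow from Corollary 1, Theorem 2, Proposition 1 and (4), applied with $8\delta$ in place of $\delta$. If $\delta$ is too large for Corollary 1, the exponential term in (i) is at most $\epsilon^2$.

### D.2 Using the error as a memory

**Random numbers.** The component of the innovation along $b_*$ is $\langle b,b_*\rangle+\epsilon\langle V_n,b_*\rangle$. It has a continuous law and is independent of the past and of the other components. Through measurable functions of it, a gain can use any finite number of fresh independent random variables.

**Two independent readings.** Let $y^0,b^0,V^0$ be the projections on $b_*^\perp\subset\mathcal H$ of the first component of the innovation, of $b$ and of $V_n$. We use the standard device for splitting a Gaussian observation (see e.g. [19]). Draw a standard Gaussian $Z\in b_*^\perp$ and form

$$y^0\pm\epsilon Z=\eta'^{-1}\big(b^0+\epsilon(V^0\pm\eta'Z)\big).$$

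Given the past and $\eta'$, the vectors $V^0\pm\eta'Z$ are independent centred Gaussians whose covariance is twice the identity.

Project $y^0\pm\epsilon Z$ to the nearest point of the orbit $\{g^{-1}b^0\}\cong\Gamma\backslash G$. The nearest point is almost surely unique. By equivariance this yields two cosets $\Gamma U\eta'$ and $\Gamma\tilde U\eta'$, where $U,\tilde U$ are i.i.d. and independent of the past and of $\eta'$. We choose $U$ and $\tilde U$ of smallest norm in their cosets.

The orbit map is a smooth embedding of a compact manifold, so its inverse is Lipschitz. Together with (5), this gives

$$\mathbb P(|X|>t\epsilon)\le Ce^{-ct^2}\qquad\text{for }X=U,\ \tilde U,\ W.\tag{10}$$

Since $zb^0=b^0$, the cosets $\Gamma U$ and $\Gamma zUz$ have the same law.

From the second component $y'$ of the innovation we keep

$$\psi=\langle y',b'\rangle=\delta\langle b',\eta'b'\rangle+\mathcal N,$$

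where $\mathcal N$ is a fresh independent standard normal variable.

**Writing.** Fix a constant $r>0$ so small that:

- $|z|>100r$;
- $\langle b',gb'\rangle\ge1/2$ whenever $|g|\le20r$;
- $|\exp u|=|u|$ and $\operatorname{dist}(\exp u,\exp v)\ge|u-v|/2$ whenever $|u|,|v|\le10r$.

Each filter will use finitely many *memory points* in $\{8r\le|g|\le10r\}$. We call $I$ the *home* point.

Let $a,\tilde a$ be the representatives of smallest norm of the two observed cosets. Using only $a$, $\psi$, further random numbers and possibly the time, the gain selects a *target* $g^*$. This is $I$, $z$ or a memory point. The gain then returns $K=(g^*)^{-1}\tilde a$.

We have $\tilde a=z^s\tilde U\eta'$ for some $s\in\{0,1\}$, so the corrected error is $\tilde U^{-1}z^sg^*$. Every corrected error thus has the form

$$\eta_n=\tilde U_n^{-1}z^{s_n}g_{(n)},$$

where $g_{(n)}$ is home or a memory point. Call $(s_n,g_{(n)})$ the *configuration*. By (10),

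$$\mathbb E|\eta_n|^2\le C\epsilon^2+C\,\mathbb P\big((s_n,g_{(n)})\ne(0,I)\big).\tag{11}$$

The normalization $K(h(I,0))=I$ required in [2] can be imposed freely, because the innovation has a density.

**Reading.** To bound the probability in (11), consider a window of $T$ steps ending at $n$. Condition on all the variables $W,U,\tilde U$ of this window having norm at most $r$. This changes probabilities by at most $CTe^{-c/\epsilon^2}$, which will be $O(\epsilon^2)$ in each case below. It preserves independence and (10). The conditioned laws are invariant under conjugation by $z$.

In this conditioned model, suppose the configuration at time $t$ is $(s,g)$. At the next step,

$$a=\Theta g,\qquad\Theta=z^sU_{t+1}W_t\tilde U_t^{-1}z^s,\qquad(-1)^s\psi\ge\delta/2+(-1)^s\mathcal N.\tag{12}$$

The variable $\Theta$ has norm at most $3r$, satisfies (10), and has a law that does not depend on $s$. The filter recognizes home without error by the condition $|a|\le4r$. Otherwise it *reads* the memory point nearest to $a$. The value of $s$ changes exactly when the target is $z$.

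From the second correction of the window on, the configurations up to time $t$ do not involve $\tilde U_t$. They therefore form a Markov chain, and $\Theta$ has the same law conditionally on its past.

### D.3 A fixed gain

We may assume $\delta\ge\epsilon^d$, since otherwise the upper bound in (i) is trivial. The filter runs a random-walk test that is rarely started, in the spirit of [8]. With $\epsilon^{-d}$ memory points, reading errors occur at a constant rate. We arrange the points so that these errors are small, and then cancel their mean exactly.

**Layout.** Let $N=2^{dH}$. Write $j\in\{0,\dots,N-1\}$ in base $2^d$, and regard its $k$-th digit as a vector $j_k\in\{0,1\}^d$. Define

$$x_j=\sum_{k<H}l_k\,j_k,\qquad l_k=2^{(k+1)/2}+\sum_{k'<k}l_{k'}.$$

Then $\sum_{k<H}l_k=2^H\sum_{k=1}^H2^{-k/2}\le3\cdot2^H$. If $k$ is the highest digit at which $i$ and $j$ differ,

$$|x_i-x_j|\ge2^{(k+1)/2}\ge|i-j|^{1/(2d)}.$$

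Identify the Lie algebra isometrically with $\mathbb R^d$. Fix $v$ with $|v|=9r$ and a large constant $\kappa$. Take the largest $H$ with $6\sqrt d\,\kappa\epsilon2^H\le r$, and use the memory points $g_j=\exp(v+2\kappa\epsilon x_j)$. Then

$$N\asymp\epsilon^{-d},\qquad\operatorname{dist}(g_i,g_j)\ge\kappa\epsilon|i-j|^{1/(2d)}.$$

If $g_i$ was written and $g_J$ is read, then $\operatorname{dist}(g_J,g_i)\le2|\Theta|$. By (10), $\mathbb P(|J-i|\ge u)\le C\exp(-c\kappa^2u^{1/d})$. Choose $\kappa$ so large that, for all $i$,

$$\mathbb E|J-i|\le\tfrac14,\qquad\mathbb E\exp(|J-i|^{1/d})\le2.$$

**Cancelling the reading bias.** Let $Q(i,j)$ be the probability, in the conditioned model, of reading $j$ when $i$ was written. It does not depend on $s$. In the operator norm induced by the supremum norm, $\|Q-\mathrm{Id}\|\le1/2$. Hence there is a vector $\alpha$ with $|\alpha_j|\le1/2$ and $(Q\alpha)_i=i-\mathbb EJ$. Equivalently,

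$$\mathbb E[J+\alpha_J]=i\qquad\text{for every written index }i.$$

**The gain.** Put $t_0=\lceil\epsilon^{-2d-2}\rceil$. At every step, raise an independent flag with probability $\epsilon^2/t_0$.

- At home, the target is $g_{N/2}$ if the flag is raised, and $I$ otherwise. The first choice starts a *test*.
- Away from home, read $J$ and draw a sign $\varsigma$ with mean $\alpha_J$. Put $i'=J+\varsigma-\operatorname{sign}\psi$. The target is $I$ if $i'<0$, is $z$ if $i'\ge N$, and is $g_{i'}$ otherwise.

This rule does not depend on time.

**One test.** Let $X=(-1)^s(i'-i)$. By (12) and the choice of $\alpha$, conditionally on the past configurations,

$$\mathbb EX\le-\delta/3,\qquad|X|\le N+1,\qquad\mathbb E\exp(|X|^{1/d})\le C.$$

Take $\lambda=c_1\min(\delta,\epsilon^{d-1})$ with $c_1$ a small constant. Then $\lambda|X|\le|X|^{1/d}/2$. Using $e^x\le1+x+x^2e^{|x|}$, we get

$$\mathbb Ee^{\lambda X}\le1-\lambda\delta/3+C\lambda^2\le1-\lambda^2.$$

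If $i_t$ is the index after $t$ steps of the test, then $(1-\lambda^2)^{-t}\exp(\lambda(-1)^si_t)$ is a supermartingale until the test ends. This has two consequences.

- A test started at $N/2$ ends in configuration $(1,I)$ with probability at most $e^{-\lambda N/2}$, whichever value $s$ had initially.
- From any index, a test lasts $t_0$ further steps with probability at most $e^{\lambda N-\lambda^2t_0}\le e^{-c/\epsilon^2}$. Here we used $\lambda\ge c_1\epsilon^d$ and $\lambda N\le C/\epsilon$.

**The error at time $n$.** Take $T=\lceil t_0\epsilon^{-3}\rceil$. With probability $1-O(\epsilon^2)$, the last flag of the window occurs at a time $k<n-2t_0$ in its second half, and there is no flag in $[k-2t_0,k)$.

Condition on such flags. Except with probability $2e^{-c/\epsilon^2}+e^{-\lambda N/2}$, any earlier test has ended before $k$, and the test started at $k$ ends in $(0,I)$ before $n$. The configuration then stays at $(0,I)$. By (11),

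$$\mathbb E|\eta_n|^2\le C\big(\epsilon^2+e^{-\lambda N/2}\big)\le C\big(\epsilon^2+e^{-c\delta\epsilon^{-d}}\big).$$

This proves (i).

### D.4 Periodic gains

We use Valiant's amplification formula [20], whose evaluation with few states is a known solution of the coin problem [10, 13]. Let $F_0$ be a single bit, and let

$$F_{k+1}=(F_k\wedge F_k)\vee(F_k\wedge F_k),$$

where the four copies read consecutive disjoint blocks of bits.

If two formulas can each be evaluated by a program of width $w$, their conjunction or disjunction needs width at most $w+1$. One evaluates the first, moves to a waiting state if this settles the result, and otherwise evaluates the second. So $F_k$ has a program of width $2k+2$ and length $4^k$.

On independent bits of mean $p$, the mean of $F_k$ is the $k$-th iterate of $\phi(p)=2p^2-p^4$. This increasing map has fixed points $0$, $p_*=(\sqrt5-1)/2$ and $1$ in $[0,1]$. It satisfies $\phi'(p_*)>1$ and $\phi'(0)=\phi'(1)=0$. Hence $C\log(1/(\delta\epsilon))$ iterations take $p_*-c\delta$ below $\epsilon^2$, and $p_*+c\delta$ above $1-\epsilon^2$.

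Put $m=\epsilon^{-2d/(d+2)}$ and $k=\lfloor c_2m\rfloor$. Represent the states of the program by $2k+2$ memory points at mutual distances at least $ck^{-1/d}$. Choose $\vartheta$ with $\mathbb P(\mathcal N<\vartheta)=p_*$. The gains have period $4^k+1$ and act as follows.

- At the first step of a period, with probability $\epsilon^2$, start a test by targeting the initial state of the program. Otherwise target $I$.
- At each later step, target $I$ if at home. Otherwise read the state, apply the next transition of the program to the bit $1\{\psi<\vartheta\}$, and target the resulting state.
- At the last step of a test, target instead $z$ if the output is $1$, and $I$ if it is $0$.

By (10), the probability of any reading error during a test is at most

$$C4^k\exp(-ck^{-2/d}\epsilon^{-2})\le C\exp\big((c_2\log4-c\,c_2^{-2/d})\,m\big).$$

This is at most $\epsilon^2$ once $c_2$ is a small enough constant.

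By (12), when $s=0$ the bits are bounded above by independent bits of mean at most $p_*-c\delta$. When $s=1$ they are bounded below by independent bits of mean at least $p_*+c\delta$. The formula $F_k$ is monotone. If $\log(1/\delta)\le cm$ with $c$ small, then $k\ge C\log(1/(\delta\epsilon))$. A test therefore ends in $(0,I)$ with probability at least $1-2\epsilon^2$.

Take a window of $\lceil\epsilon^{-3}\rceil$ periods. Its length is at most $e^{Cm}$, and $m=o(\epsilon^{-2})$, so the conditioning of D.2 costs $O(\epsilon^2)$. With probability $1-O(\epsilon^2)$, a test starts in the second half of the window, none starts in the current period, and the last test ends in $(0,I)$. Now (11) proves (ii).

### D.5 An unrestricted filter

Divide time into blocks of $t_1=\lceil\delta^{-2}\epsilon^{-1}\rceil$ steps. Keep the sum of $\psi$ over the current block in a separate real register. The target is always $I$, except at the end of a block with negative sum, when it is $z$.

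In the conditioned model, $s$ is constant until the end of a block. By (12), a complete block ends in $(0,I)$ except with probability $e^{-t_1\delta^2/8}\le e^{-1/(8\epsilon)}$.

Take $T=3t_1$. If $\delta\ge\exp(-c\epsilon^{-2})$ with $c$ small, the conditioning costs $O(\epsilon^2)$. Then (11) proves (iii). ∎
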